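\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,parskip}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\head}[1]{\noindent\textbf{\underline{#1}}:}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{When can one tune over all separable penalties in Gaussian regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A penalty function is usually picked from a short list, and only one or two of its parameters are tuned. We ask whether the data can choose the whole function. The setting is least squares on a fixed design, with $n$ Gaussian responses of known variance, $p$ parameters and in-sample loss. The competitors are the global minimizers of norm at most $R$ for all nonnegative separable penalties that vanish at origin, convex or not. The root mean square of the signal is also at most $R$. For any linear model with normalized columns, we show that this family acts like one with at most $(nR^2)^{1/3}$ tuning parameters, up to logarithms of $n$, $p$ and $R$. Validation therefore matches the best penalty in hindsight whenever this number is small compared with $m+\sqrt n$, where $m\le n$ is the effective size of the validation sample. For $R\le n/\log n$ the condition is sharp up to logarithms, in the worst case over designs of polynomial size. Without a validation sample the threshold is $R=n^{1/4}$, whereas convex penalties can be tuned until $R$ is nearly $n$. The upper bound for arbitrary penalties also covers tanh networks with fixed depth, bounded inputs and bounded weight norm, with logarithmic dependence on the width.
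\end{abstract}

\end{frontmatter}

\section{Introduction}

A user of penalized least squares has many penalty functions to choose from. Some are convex, such as Ridge and Lasso (Tibshirani 1996). Others give up convexity to reduce bias, such as SCAD (Fan and Li 2001) and MCP (Zhang 2010). John, Vettam and Wu (2022) added the Gaussian penalty $1-e^{-\kappa\beta^2}$, which is nonconvex and smooth at origin. It was best on five of their seven datasets, and two other penalties won on the rest. They proposed, as future work, to tune over all penalty functions on a given dataset, perhaps treating the convex and the nonconvex ones separately.

Existing theory for tuning covers much smaller or more regular families. Oracle inequalities with leading constant one are known for linear and affine estimators (Li 1986; Kneip 1994; Bellec 2018; Peng 2026) and for finitely many Lipschitz estimators (Bellec and Zhang 2021). Baraud, Giraud and Huet (2014) allow arbitrary estimators, but have a larger leading constant and a remainder that involves approximating subspaces. Balcan, Khodak, Sharma and Talwalkar (2022) and Le, Nguyen and Nguyen (2026) learn finitely many hyperparameters from repeated problem instances. For orthogonal designs one can compete with all separable rules (Jiang and Zhang 2009; see also Celentano 2021). For Gaussian designs, Celentano and Montanari (2022) describe the limits of convex penalties, and Vilucchio et al.\ (2025) compute the risk of a given nonconvex penalty under a stability condition. We know of no result that competes with all separable penalties on a general design.

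Two difficulties arise. The tuning parameter is now an arbitrary function. Also, nonconvex fits are unstable (Breiman 1996): a tiny change of the penalty can move the global minimizer far away, so a fine net of penalties need not give a net of fits.

In this paper we show that the proposal can nevertheless be carried out, and we locate its limit. Every global minimizer, whatever the penalty, has a fit close to that of a near-minimizer with few distinct coefficient values. This bounds the Gaussian width of all the regularization paths taken together (Proposition-1). For Gaussian errors, normalized columns, and signal and coefficients of size at most $R$, it yields an oracle inequality with leading constant one (Proposition-2). No sparsity, eigenvalue or stability condition is needed, and the model may be misspecified. Convex penalties are cheaper to tune (Proposition-3). A lower bound for all estimators shows that our consistency condition is sharp up to logarithms in the worst case, and that the gap between the two classes is real (Proposition-4). The results are statistical; we give no efficient algorithm.

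Section 2 sets up the problem and the tuning rule. Section 3 proves the upper bounds. Section 4 constructs a design on which the lower bound holds and compares the bounds. A short discussion closes the paper.

\section{Background, notation, and the tuning rule}

We observe $y=\mu+z$ in $\R^n$, $n\ge2$, with $z\sim N(0,I)$. We may also have an independent validation copy $y^{\rm val}\sim N(\mu,(n/m)I)$, $1\le m\le n$. It carries the same Fisher information as $m$ new responses at randomly chosen design points. We write $m=0$ when there is no such copy. Norms of vectors are Euclidean, and $c,C$ are positive absolute constants that may change from line to line.

A model is a twice continuously differentiable map $F:\R^p\to\R^n$, where $F(\beta)$ lists the predictions at the design points. Fix $R\ge1$. Throughout, we assume $\|\mu\|\le R\sqrt n$ and one of the following conditions.
\begin{itemize}
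\item[(L)] $F(\beta)=X\beta$, and every column of $X$ has norm at most $\sqrt n$. In this case put $K=1$.
\item[(N)] For some $K\ge R$, the norms of $F(\beta)$, $\partial_jF(\beta)$ and $\partial_j^2F(\beta)$ are at most $K\sqrt n$ for all $j$ and all $\|\beta\|\le3R$.
\end{itemize}
Define
\[
A=nK^2R^2,\qquad \Lambda=\log(2npKR),\qquad d=(A\Lambda^4)^{1/3}.
\]

A \emph{penalty} is any function $\rho:\R\to[0,\infty]$ with $\rho(0)=0$. It need not be even, monotone or continuous. The objective function is
\[
Q_\rho(\beta)=\cL(\beta)+\sum_{j=1}^p\rho(\beta_j),\qquad \cL(\beta)=\tfrac12\|y-F(\beta)\|^2 .
\]
The set of all penalized fits is
\[
\cF(y)=\{F(\hat\beta):\ \|\hat\beta\|\le R,\ \hat\beta\text{ minimizes }Q_\rho\text{ over }\R^p\text{ for some penalty }\rho\}.
\]
It always contains $F(0)$. The regret of an estimator $\hat\mu$ is
\begin{equation}\label{reg}
\Reg(\hat\mu,\mu)=\frac1n\Big\{\E\|\hat\mu-\mu\|^2-\E\inf_{v\in\cF(y)}\|v-\mu\|^2\Big\}.
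\end{equation}
The oracle in (\ref{reg}) chooses its penalty, and breaks ties, after seeing both $y$ and $\mu$. The estimator $y$ has regret at most one, and the question is when regret $o(1)$ is attainable.\footnote{Raising $\rho$ to $\infty$ outside $\{0,\hat\beta_1,\ldots,\hat\beta_p\}$ keeps $\hat\beta$ optimal. For each pattern of ties among these values, optimality is then a finite system of continuous inequalities. So the graph of $\cF$ is $\sigma$-compact, and the extrema and approximate minimizers below can be taken measurable. For convex penalties use linear interpolation in the same way.}

The tuning rule takes a training vector $u$ and a validation vector $u'$. Its candidates are
\[
\cC(u)=\{u\}\cup\{v\in\cF(u):\|v-u\|\le3\sqrt n\}.
\]
Thus it discards fits with very large residuals and keeps $u$ as a default. It returns a candidate $\hat\mu$ that minimizes $\|u'-v\|^2$ to within $1$. If $m\ge1$ we take $(u,u')=(y,y^{\rm val})$. Otherwise we draw an independent $\zeta\sim N(0,I)$ and, for some $0<t\le1$, take
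\begin{equation}\label{split}
u=y+\sqrt t\,\zeta,\qquad u'=y-\zeta/\sqrt t .
\end{equation}
These vectors are independent, with mean $\mu$ and coordinate variances $1+t$ and $1+1/t$. We take this way of splitting the data from Tian (2020) and Oliveira, Lei and Tibshirani (2021).

\textbf{Remark 1.} Consider a fully connected network with $q$ layers, inputs with entries in $[-1,1]$, and tanh at every unit including the output. Changing one weight or bias moves one preactivation linearly, at speed at most one. On $\|\beta\|\le3R$, each later layer turns bounds $(a_1,a_2)$ on the norms of the first two derivatives into $(3Ra_1,\,3R(a_2+a_1^2))$. So (N) holds with $K=q(3R)^{2q}$, whatever the widths and the input dimension.

\section{Consistency results for tuning in penalized least squares}

The Gaussian width of a bounded set $T\subset\R^n$ is $\w(T)=\E\sup_{v\in T}\langle g,v\rangle$, with $g\sim N(0,I)$ independent of everything else. A $d$-dimensional ball of radius $\sqrt n$ has width of order $\sqrt{nd}$. Our first result says that the candidate set is no wider.

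\head{Proposition-1} Assume (L) or (N), and $\|\mu\|\le R\sqrt n$. If $u\sim N(\mu,\sigma^2I)$ with $1\le\sigma^2\le2$, then
\[
\E\,\w(\cC(u))\le C\sqrt{nd}.
\]

The proof uses two lemmas. The first combines Maurey's random rounding (Pisier 1981) with the second-order accuracy of piecewise linear approximation to convex functions, as in Bronshtein (1976).

\head{Lemma-1} Let $\|y\|\le3R\sqrt n$, $0<\delta\le1$ and $\Delta=13\delta^2A+2$. Suppose that $\hat\beta$ minimizes $Q_\rho$ and $\|\hat\beta\|\le R$. Then some $\tilde\beta$ with $\|\tilde\beta\|\le3R$ has at most $C\Lambda/\delta$ distinct entries and satisfies
\begin{equation}\label{quant}
Q_\rho(\tilde\beta)+\tfrac12\|F(\tilde\beta)-F(\hat\beta)\|^2\le Q_\rho(\hat\beta)+\Delta .
\end{equation}

\textbf{Proof:} Put $\gamma=5nK^2$ and $\mathcal D(\beta)=\frac12\|F(\beta)-F(\hat\beta)\|^2$. Under either condition, $\partial_j^2\cL\le\gamma$ and $\partial_j^2\mathcal D\le\gamma$ on the ball of radius $3R$. Also $Q_\rho(\hat\beta)\le\cL(0)\le8A$. Write
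\[
b_j=\hat\beta_j,\qquad \psi(b)=\rho(b)+\gamma b^2,\qquad s_j=-\partial_j\cL(\hat\beta)+2\gamma b_j .
\]
Replacing the $j$th coordinate by $b\in[-R,R]$ cannot lower $Q_\rho$. By Taylor's theorem,
\[
\rho(b)\ge\rho(b_j)-\partial_j\cL(\hat\beta)(b-b_j)-\tfrac\gamma2(b-b_j)^2,
\]
and hence
\begin{equation}\label{support}
\psi(b)\ge\psi(b_j)+s_j(b-b_j),\qquad |b|\le R .
\end{equation}
So $\psi$ has a supporting line at every value that $\hat\beta$ uses. Moreover $\sum_j\psi(b_j)\le13A$, and $|s_j|\le K\sqrt n\sqrt{16A}+2\gamma R\le14A$.

Order the indices with $b_j>0$ by $b_j$, breaking ties by $s_j$. Taking $b=0$ in (\ref{support}) gives $s_j\ge0$. For $b_i<b_j$, it gives
\[
s_i\le\frac{\psi(b_j)-\psi(b_i)}{b_j-b_i}\le s_j .
\]
The three sequences $b_j$, $\psi(b_j)$ and $s_j$ are therefore nondecreasing, and they lie in $[0,14A]$.

Let $\eta=1/(pA)$. Cover $[0,14A]$ by $[0,\eta]$ and at most $C\Lambda/\delta$ intervals $(\eta(1+\delta)^r,\eta(1+\delta)^{r+1}]$, $r=0,1,\ldots$. Numbers $x\le x'$ in the same interval satisfy $x'-x\le\delta x+\eta$. Group the indices according to the three intervals that contain $b_j$, $\psi(b_j)$ and $s_j$. By monotonicity the groups are consecutive runs, and their number is at most three times the number of intervals.

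Suppose that the group of $j$ starts at $i$ and ends at $l$. Let $B_j$ be a random variable with values in $\{b_i,b_l\}$ and mean $b_j$. Apply (\ref{support}) at the indices $i$ and $l$ with $b=b_j$, and average. This gives the first inequality in
\begin{equation}\label{round}
\begin{aligned}
\E\psi(B_j)-\psi(b_j)&\le(s_l-s_i)(b_l-b_i)\le\delta s_i(b_l-b_i)+\eta R\\
&\le\delta\{\psi(b_l)-\psi(b_i)\}+\eta R\le\delta^2\psi(b_j)+2\eta R .
\end{aligned}
\end{equation}
Treat the negative coordinates by reflection, keep the zero coordinates, and take the $B_j$ independent.

Any point between $b_j$ and $B_j$ has absolute value at most $2|b_j|+\eta$. So we stay in the ball of radius $3R$ while replacing the coordinates one at a time. Each replacement raises the expectation of $\cL+\mathcal D$ by at most $\gamma\,\mathrm{Var}(B_j)=\gamma(\E B_j^2-b_j^2)$. Therefore
\[
\E\{Q_\rho(B)+\mathcal D(B)\}-Q_\rho(\hat\beta)\le\sum_j\{\E\psi(B_j)-\psi(b_j)\}\le\Delta .
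\]
Some realization of $B$ serves as $\tilde\beta$. \hfill$\square$

The second lemma handles instability. Near-minimizers may be far apart, but a set of them has small width on average. Perturbing by a correlated copy of the noise is a familiar device in the study of Gaussian maxima (Chatterjee 2014).

\head{Lemma-2} Let $T_1,\ldots,T_M$ be fixed finite nonempty subsets of $\{v\in\R^n:\|v\|\le r\}$, let $f$ be a real function on $\R^n$, and let $\Delta>0$. Define
\[
\phi_j(z)=\max_{v\in T_j}\{\langle z,v\rangle-f(v)\},\qquad
S_j(z)=\{v\in T_j:\langle z,v\rangle-f(v)\ge\phi_j(z)-\Delta\}.
\]
For $z\sim N(0,I)$,
\[
\E\,\w\Big(\bigcup_jS_j(z)\Big)\le r\sqrt{2\log M}+3(\Delta r\sqrt n)^{1/2}.
\]

\textbf{Proof:} The width is always at most $r\sqrt n$, so we may assume that $s=(\Delta/(r\sqrt n))^{1/2}\le1$. Put $z'=\sqrt{1-s^2}\,z+sg$. The pair $(z,z')$ is exchangeable, and $\|z'-z-sg\|\le s^2\|z\|$. Every $v\in S_j(z)$ satisfies $\langle z'-z,v\rangle\le\phi_j(z')-\phi_j(z)+\Delta$. Hence
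\[
s\,\E\,\w\Big(\bigcup_jS_j(z)\Big)\le\Delta+s^2r\sqrt n+\E\max_j\{\phi_j(z')-\phi_j(z)\}.
\]
Let $v_j(z)$ attain $\phi_j(z)$. By exchangeability, the last term equals
\[
\E\max_j\{\phi_j(z)-\phi_j(z')\}\le\E\max_j\langle z-z',v_j(z)\rangle\le s^2r\sqrt n+sr\sqrt{2\log M}.
\]
The final step holds because the $M$ vectors $v_j(z)$ are independent of $g$. Divide by $s$. \hfill$\square$

\textbf{Proof of Proposition-1:} The width of $\cC(u)$ is at most $3n$, so assume $d\le n$. By Chebyshev's inequality, $\|u-\mu\|>2\sqrt n$ has probability at most $2/n$. That event contributes at most $6$ to the expectation. On its complement $\|u\|\le3R\sqrt n$, and we apply Lemma-1 to the response $u$ with $\delta=(\Lambda^2/A)^{1/3}$. Here $\delta^2=d/A\le1$, $\Delta\le Cd$ and $\Lambda^2/\delta=d$.

Let $F(\hat\beta)\in\cC(u)$ be a penalized fit, and take $\tilde\beta$ from the lemma. Permuting the coordinates does not change the penalty. Since $\hat\beta$ is a global minimizer, (\ref{quant}) gives
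\[
\|F(\tilde\beta)-F(\hat\beta)\|^2\le2\Delta,\qquad
\cL(\tilde\beta)\le\cL(\pi\tilde\beta)+\Delta\quad\text{for every permutation }\pi .
\]
The penalty no longer appears in these inequalities.

Round the entries of $\tilde\beta$ toward zero to multiples of $\eta=1/(pA)$, and call the result $\theta$. For every $\pi$ we have $\|F(\pi\theta)-F(\pi\tilde\beta)\|\le K\sqrt n\,p\eta\le A^{-1/2}$. It follows that
\begin{equation}\label{orbit}
\|F(\theta)-F(\hat\beta)\|\le C\sqrt d,\qquad \cL(\theta)\le\min_\pi\cL(\pi\theta)+Cd .
\end{equation}
For the second bound, only those $\pi$ with $\cL(\pi\theta)\le\cL(\theta)$ matter. For them all the residual norms involved are at most $C\sqrt A$, so rounding changes the losses by at most $C$.

The permutation orbit of $\theta$ is described by at most $C\Lambda/\delta$ values and their multiplicities. It thus belongs to a nonrandom list of at most
\[
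\{(6R/\eta+1)(p+1)\}^{C\Lambda/\delta}\le e^{Cd}
\]
orbits. Also $\|F(\theta)-\mu\|\le5\sqrt n+C\sqrt d\le r$, with $r=C\sqrt n$. For each orbit in the list, let $T_j$ consist of those vectors $F(\pi\theta)-\mu$ that have norm at most $r$. Drop the empty sets and add the set $\{0\}$.

Write $u=\mu+\sigma z$ and $f(v)=\|v\|^2/(2\sigma)$. By (\ref{orbit}), $F(\theta)-\mu$ belongs to some $S_j(z)$ with tolerance $Cd$. Consequently
\[
\sup_{v\in\cC(u)}\langle g,v-\mu\rangle\le|\langle g,u-\mu\rangle|+C\sqrt d\,\|g\|+\max_{v\in\cup_jS_j(z)}\langle g,v\rangle .
\]
Each term on the right is nonnegative. Taking expectations and using Lemma-2 proves the proposition. \hfill$\square$

The width bound leads to the main oracle inequality.

\head{Proposition-2} Assume (L) or (N), and $\|\mu\|\le R\sqrt n$.
\begin{itemize}
\item[(a)] With a validation copy, the tuning rule satisfies $\Reg(\hat\mu,\mu)\le C(d/m)^{1/2}$.
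\item[(b)] With the split (\ref{split}) and $t=\min\{1,(d/n^2)^{1/3}\}$, it satisfies $\Reg(\hat\mu,\mu)\le C(d/\sqrt n)^{1/3}$.
\end{itemize}
In particular, regret at most $o(1)$ is attainable uniformly whenever $d=o(m+\sqrt n)$.

\textbf{Proof:} In both cases $u\sim N(\mu,(1+t)I)$ and $u'=\mu+\tau g$, with $g$ independent of $u$. In (a) we have $t=0$ and $\tau^2=n/m$. In (b) we have $\tau^2\le2/t$. For every $v\in\cC(u)$, the definition of $\hat\mu$ gives
\[
\|\hat\mu-\mu\|^2\le\|v-\mu\|^2+2\tau\langle g,\hat\mu-v\rangle+1 .
\]
Let $\ell(u)=\min\{n,\inf_{v\in\cF(u)}\|v-\mu\|^2\}$. We claim that
\[
\inf_{v\in\cC(u)}\|v-\mu\|^2\le\ell(u)+2\big|\|u-\mu\|^2-n\big| .
\]
If $\ell(u)=n$ or $\|u-\mu\|>2\sqrt n$, the candidate $u$ shows this. Otherwise it holds because every fit within $\sqrt n$ of $\mu$ lies in $\cC(u)$. Combining the two displays,
\begin{equation}\label{basic}
\E\|\hat\mu-\mu\|^2\le\E\ell(u)+2tn+C\sqrt n+4\tau\,\E\,\w(\cC(u)).
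\end{equation}
Part (a) follows from Proposition-1.

For (b), the Kullback--Leibler divergence of the law of $u$ from that of $y$ is $\frac n2\{t-\log(1+t)\}\le nt^2/4$. Since $0\le\ell\le n$, Pinsker's inequality gives $\E\ell(u)\le\E\ell(y)+tn^{3/2}$. So (\ref{basic}) yields
\[
\Reg(\hat\mu,\mu)\le C\big\{t\sqrt n+\sqrt{d/(nt)}\big\}.
\]
Substituting $t$ proves (b) when $t<1$. When $t=1$ it suffices to note that $\|\hat\mu-u\|\le3\sqrt n$, so the regret is at most $C$. \hfill$\square$

We next restrict attention to convex penalties. Define $\cF_{\rm cvx}$ like $\cF$, but using only convex lower semicontinuous $\rho$, and with the weaker requirement $\max_j|\hat\beta_j|\le R$. Define $\cC_{\rm cvx}$, $\Reg_{\rm cvx}$ and the tuning rule accordingly.

\head{Proposition-3} Assume (L) and $\|\mu\|\le R\sqrt n$. With the split (\ref{split}) and $t=\min\{1,(R\Lambda^2/n)^{1/3}\}$,
\[
\Reg_{\rm cvx}(\hat\mu,\mu)\le C(R\Lambda^2/n)^{1/3}.
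\]

\textbf{Proof:} Let $\|u\|\le3R\sqrt n$ and $X\hat\beta\in\cF_{\rm cvx}(u)$. By convexity, (\ref{support}) holds with $\psi=\rho$ and $s_j=-\partial_j\cL(\hat\beta)$. The grouping in Lemma-1 and inequality (\ref{round}) then apply unchanged. They give at most $C\Lambda/\delta$ knots $a_l\in\{0,\hat\beta_1,\ldots,\hat\beta_p\}$, and probability weights $(q_{jl})_l$ for each $j$, such that
\[
\hat\beta_j=\sum_lq_{jl}a_l,\qquad \sum_{j,l}q_{jl}\rho(a_l)\le\sum_j\rho(\hat\beta_j)+\Delta .
\]
Label the fit by the ordered list of pairs $(a_l,\rho(a_l))$, rounded down to multiples of $\eta$. There are at most $\exp(C\Lambda^2/\delta)$ labels.

Suppose that $(\rho,\hat\beta)$ and $(\rho',\hat\beta')$ have the same label. By symmetry assume $Q_\rho(\hat\beta)\le Q_{\rho'}(\hat\beta')$. Put $\beta^\dagger_j=\sum_lq_{jl}a_l'$, where the $a_l'$ are the knots of the second fit. Then $\|X(\beta^\dagger-\hat\beta)\|\le A^{-1/2}$, and convexity of $\rho'$ gives $Q_{\rho'}(\beta^\dagger)\le Q_\rho(\hat\beta)+C\Delta$. The optimality condition for $\hat\beta'$ implies
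\[
\tfrac12\|X(\beta^\dagger-\hat\beta')\|^2\le Q_{\rho'}(\beta^\dagger)-Q_{\rho'}(\hat\beta')\le C\Delta .
\]
Fits with the same label are thus within $C(\delta\sqrt A+1)$ of each other. So $\cC_{\rm cvx}(u)$ has metric entropy at most $C\Lambda^2R\sqrt n/\epsilon$ at every scale $C\le\epsilon\le6\sqrt n$. The entropy bound of Dudley (1967), stopped at a constant scale, gives
\[
\w(\cC_{\rm cvx}(u))\le C\sqrt n+C\int_0^{6\sqrt n}(\Lambda^2R\sqrt n/\epsilon)^{1/2}\,d\epsilon\le C\Lambda\sqrt{nR}.
\]
As before, the event $\|u\|>3R\sqrt n$ adds at most $6$ to the expected width.

Any penalty used in $\cF_{\rm cvx}$ may be set to $\infty$ outside $[-R,R]$. It then has a minimizer for every response. Its fit is a proximal map, hence $1$-Lipschitz in the response. Define $\ell$ using $\cF_{\rm cvx}$, and compare $\mu+z$ with $\mu+\sqrt{1+t}\,z$. Since $x\mapsto\min\{n,x^2\}$ is $2\sqrt n$-Lipschitz, we obtain $\E\ell(u)\le\E\ell(y)+2tn$. Inequality (\ref{basic}) now bounds the regret by $C\{t+\Lambda\sqrt{R/(nt)}\}$. Substitute $t$, treating $t=1$ as before. \hfill$\square$

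\textbf{Remark 2.} The norm bound alone does not explain these results. For $X=\sqrt n\,I$ and $R=1$, the set $\{X\beta:\|\beta\|\le R\}$ has width of order $n$, while Proposition-1 gives $n^{2/3}$ up to logarithms. Nor can global minimizers be replaced by local ones. Every vector is a local minimizer for the penalty that is zero at its entries and at origin, and infinite elsewhere.

\section{Case study: a design that shows the limits of tuning}

The exponent $1/3$ has a simple source. A nonconvex penalty can make $G$ separate binary decisions at $G$ well separated coefficient values. A vector that uses all these values has squared norm of order $G^3$. We build a design in which the oracle profits from each decision.

\head{Proposition-4} There are absolute constants $c_0,c,C>0$ with the following property. Let
\[
n\ge C,\qquad C\le R\le n/\log n,\qquad G=\lfloor c_0(nR^2/\log n)^{1/3}\rfloor,\qquad 0\le m\le G/2 .
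\]
Then there is a design satisfying (L), with $p\le n^C$, on which every estimator based on $y$ and $y^{\rm val}$, randomized or not, has
\[
\sup_\mu\Reg(\hat\mu,\mu)\ge c\min\{1,\,G/\sqrt{n\log n}\}.
\]
The supremum is over $\mu=X\beta$ with $\|\beta\|\le R$ and $\|\mu\|\le R\sqrt n$.

We use the sparse superposition codes of Joseph and Barron (2012). Decoding thresholds with a window of order $\sqrt n$ are familiar from Polyanskiy, Poor and Verd\'u (2010). The jump in estimation error at such a threshold was studied by Merhav, Guo and Shamai (2010). We prove the version that we need.

Let $C_0$ be a large constant, $k=\lfloor n/(C_0\log n)\rfloor$ and $\nu=n-k$. Let $N$ be the least even integer with $N\ge e^{\nu/(2k)}$, so that $N\le n^{C_0}$ for large $n$. Given vectors $c_{il}\in\R^\nu$, $i\le k$, $l\le N$, draw a message $\omega$ uniformly from $\{1,\ldots,N\}^k$ and put
\[
c_\omega=\sum_ic_{i\omega_i},\qquad Y=c_\omega+z,\qquad J=(\omega_i\bmod2)_{i\le G},
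\]
where $z\sim N(0,I_\nu)$. Let $e_0$ be the least error probability for guessing $\omega$ from $(Y,J)$. Let $\mathcal B$ be the Bayes risk for estimating $c_\omega$ from $Y$ and, if $m>0$, an independent copy with variance $n/m$. For $S>0$ write
\[
U=\Big\|\frac S{1+S}Y-c_\omega\Big\|^2,\qquad \bar U=\frac{S\nu}{1+S}.
\]

\head{Lemma-3} Let $n$ be large, $n^{1/4}\le G\le k$ and $0\le m\le G/2$. There are $S\in[1,2]$ and vectors $c_{il}$ such that $\max\|c_{il}\|^2\le4n/k$, $\max\|c_\omega\|^2\le20n$, and
\[
\mathcal B-\bar Ue_0-\E|U-\bar U|\ge cn\min\{1,G/\sqrt{n\log n}\}.
\]

\textbf{Proof:} Take $c_{il}=\sqrt S\,v_{il}$ with independent $v_{il}\sim N(0,I/k)$. Until the last paragraph, $e_0$, $\mathcal B$ and all expectations are averaged over these vectors, which the decoder knows. Parameterize $S$ by $x=\frac\nu2\log(1+S)$, and put
\[
H=k\log N,\quad H_0=H-G\log2,\quad W=4\sqrt{n\log n},\quad x_1=H_0-W,\quad x_2=H+W .
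\]
Both endpoints equal $\nu/2+o(n)$. The corresponding $S_1,S_2$ thus lie in $[1,2]$, and $S_2-S_1\le C(G+W)/n$.

\emph{Decoding error.} Fix $x\in[x_1,x_2]$. Condition on $\omega$, on its $k$ vectors and on $z$. For nonempty $T\subset\{1,\ldots,k\}$ put $\alpha=|T|/k$, $c_T=\sum_{i\in T}c_{i\omega_i}$ and
\[
\xi_T=\frac12\Big\{\frac{\|z+c_T\|^2}{1+\alpha S}-\|z\|^2\Big\},\qquad \xi=\xi_{\{1,\ldots,k\}} .
\]
A message that differs from $\omega$ exactly on $T$ has residual $z+c_T-c_T'$, with an independent $c_T'\sim N(0,\alpha SI)$. Apply Markov's inequality to the likelihood ratio. The probability that this message is at least as likely as $\omega$ is at most
\begin{equation}\label{pair}
\exp\{-\tfrac\nu2\log(1+\alpha S)-\xi_T\}.
\end{equation}
At most $e^{\alpha H}2^{-|T\cap\{1,\ldots,G\}|}$ such messages agree with $J$. Put $a=\min\{\alpha,1-\alpha\}$. The function $\alpha\mapsto\log(1+\alpha S)$ has second derivative at most $-1/4$ on $[0,1]$, so
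\begin{equation}\label{gap}
\tfrac\nu2\log(1+\alpha S)\ge\alpha x+\nu a/32 .
\end{equation}

Let $\xi_0$ be a sum of $\nu$ independent products of two independent standard normals. Its moment generating function is $(1-\theta^2)^{-\nu/2}$, so $\mathbb P(\xi_0>b)\le e^{-b^2/(4\nu)}$ for $0\le b\le\nu$. For two standard normals with correlation $\varrho$, half the difference of their squares is $\sqrt{1-\varrho^2}$ times such a product. Hence $\xi_T$ and $\xi-\xi_T$ are distributed as multiples of $\xi_0$, with factors at most $\sqrt{2\alpha}$ and $\sqrt{1-\alpha}$ respectively. Likewise $\xi$ is distributed as $r(x)\xi_0$, where $r(x)=\sqrt{S/(1+S)}$.

At most $2k^j$ sets have $ak=j\ge1$, and for these $\nu a\ge\frac12jC_0\log n$. Choose $C_0$ large. A union bound shows that, with probability at least $1-n^{-3}$, all proper nonempty $T$ satisfy
\[
\xi_T\ge-\nu a/100\quad\text{if }\alpha\le\tfrac12,\qquad
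\xi_T\ge\xi-\nu a/100\quad\text{if }\alpha>\tfrac12 .
\]
For the same reason, the sum of $e^{-\nu a/100}$ over these sets is at most $n^{-3}$.

On this event, multiply (\ref{pair}) by the number of messages, and use (\ref{gap}) and $|H-x|+k=o(n)$. A set with $\alpha\le\frac12$ contributes at most $e^{-\nu a/100}$. A set with $\alpha>\frac12$ contains at least $G-ak$ of the first $G$ indices, so it contributes at most $e^{H_0-x-\xi-\nu a/100}$. Therefore
\begin{equation}\label{err}
e_0(x)\le\E\min\{1,2e^{H_0-x-r(x)\xi_0}\}+2n^{-3}.
\end{equation}
On $[x_1,x_2]$ we have $|r(x)-r(x_1)|\le C(G+W)/n$. Also $\int_0^\infty\min\{1,2e^{b-s}\}\,ds\le b_++2$ for every real $b$. Integrating (\ref{err}) gives
\begin{equation}\label{int1}
\int_{x_1}^{x_2}e_0(x)\,dx\le\E\{W-r(x_1)\xi_0\}_++\frac{C(G+W)}{\sqrt n}+3\le W+o(G).
\end{equation}
Here we used $\E\xi_0=0$ and $\E(\xi_0-W)_+\le\sqrt\nu\,\mathbb P(\xi_0>W)^{1/2}\le1$.

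\emph{Bayes risk.} Let $\mathcal I(S)$ be the mutual information between $\omega$ and $Y$ given the vectors. Let $\mathrm{mmse}(S)$ be the least mean squared error for estimating $\sum_iv_{i\omega_i}$ from $Y$ and the vectors. The identity of Guo, Shamai and Verd\'u (2005), valid for any input with finite second moment, states that $\mathcal I'(S)=\frac12\mathrm{mmse}(S)$.

The Gaussian capacity bound gives $\mathcal I(S)\le\frac\nu2\log(1+S)$. The proof of (\ref{err}) also applies when $J$ is withheld, with $H$ in place of $H_0$. At $x_2$ it gives error probability at most $5n^{-3}$. So Fano's inequality gives $\mathcal I(S_2)\ge H-1$.

The validation copy multiplies the signal-to-noise ratio by $q=1+m/n$. Thus $\mathcal B=S\,\mathrm{mmse}(qS)$, and
\begin{equation}\label{int2}
\int_{S_1}^{S_2}\frac{\mathcal B}{2S}\,dS=\frac{\mathcal I(qS_2)-\mathcal I(qS_1)}q\ge\frac{H-1-x_1-m/2}q\ge W+G\log2-1-m .
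\end{equation}

\emph{Choice of the code.} We have $dx=\bar U\,dS/(2S)$. Subtracting (\ref{int1}) from (\ref{int2}) shows that $(\mathcal B-\bar Ue_0)/(2S)$ has integral at least $G/8$ over $[S_1,S_2]$. Hence some $S$ has $\mathcal B-\bar Ue_0\ge cnG/(G+W)$. Also $U$ is distributed as $\frac S{1+S}\chi^2_\nu$, so $\E|U-\bar U|\le\sqrt{2n}$, which is of smaller order.

The asserted inequality therefore holds on average over the vectors. Its left side is at most $n$ for every realization. By chi-square tail bounds, the two norm conditions fail with probability at most $e^{-cn}$. Some realization thus has all the required properties. \hfill$\square$

\textbf{Proof of Proposition-4:} Rescale so that the columns must have norm at most $1$ and the coefficient vectors norm at most $R\sqrt n$. For small $c_0$ and large $n$ we have $n^{1/4}\le G\le k$. Fix the code from Lemma-3. Put $\lambda=C_1\log n$ and $D=C_2\sqrt{\log n}$. We choose $C_1$ large, then $C_2$ large, and then $c_0$ small.

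\emph{The design.} Define
\[
(a_{il},h_i)=\begin{cases}\big(\{2G+2i+(l\bmod2)\}D,\ GD\big),&i\le G,\\ (D,\ D/2),&i>G.\end{cases}
\]
Column $(i,l)$ is $(c_{il},h_i\mathbf e_i)/a_{il}\in\R^\nu\times\R^k$, where $\mathbf e_i$ is a standard basis vector. Its squared norm is at most $4n/(kD^2)+1/4\le1$. We call the columns with first index $i$ the $i$th section.

Let $\beta^\omega$ have entry $a_{i\omega_i}$ at $(i,\omega_i)$ for each $i$, and zeros elsewhere. Its fit is $\mu_\omega=(c_\omega,h)$. Both $\|\beta^\omega\|^2$ and $\|\mu_\omega\|^2$ are at most
\[
20n+kD^2+25G^3D^2\le nR^2,
\]
because $c_0$ is small and $R$ exceeds a large constant. The last $k$ responses carry no information about $\omega$. So under the uniform prior on $\omega$, every estimator has average risk at least $\mathcal B$.

\emph{A penalty that uses $J$.} Let $\rho_J(0)=0$. Let $\rho_J(b)=\lambda$ if $|b|=D$ or $|b|=(2G+2i+J_i)D$ for some $i\le G$. Let $\rho_J=\infty$ elsewhere. Condition on $J$ and on the last $k$ errors $\varepsilon_i$. With probability at least $1-n^{-3}$, all of them satisfy $\varepsilon_i^2\le8\log n$, and we assume this.

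On the finite set where the penalty is finite, define the distribution
\[
\Pi(\beta)\propto\prod_{i=1}^k\exp\Big\{-\sum_l\rho_J(\beta_{il})-\frac12\Big(h_i+\varepsilon_i-h_i\sum_l\frac{\beta_{il}}{a_{il}}\Big)^2\Big\}.
\]
The minimizers of $Q_{\rho_J}$ are exactly the posterior modes for the prior $\Pi$ and the first $\nu$ responses.

Call a configuration of section $i$ \emph{regular} if it has exactly one nonzero entry $\beta_{il}$, and this entry equals $a_{il}$. The vectors of finite penalty that are regular in every section are the $\beta^{\omega'}$ with $\omega'$ consistent with $J$. All regular configurations of section $i$ have the same weight, and it is at least $n^{-4}e^{-\lambda}$.

An irregular configuration with at most one nonzero entry has $|h_i-h_i\sum_l\beta_{il}/a_{il}|\ge D/5$. Since $|\varepsilon_i|\le D/10$, its weight is at most $e^{-D^2/200}$. There are at most $(nN)^j$ configurations with $j$ nonzero entries, each of weight at most $e^{-j\lambda}$. Hence a given section is irregular with $\Pi$-probability at most
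\[
n^4e^\lambda\Big\{2nNe^{-D^2/200}+\sum_{j\ge2}(nNe^{-\lambda})^j\Big\}\le n^{-3},
\]
by the choice of $C_1$ and $C_2$.

It follows that $\Pi$ is within $n^{-2}$ in total variation of the true conditional law of $\beta^\omega$. A posterior mode maximizes the probability of exact recovery under its own prior. Changing the prior alters the success probability of any rule by at most $n^{-2}$. So, unconditionally, $\beta^\omega$ minimizes $Q_{\rho_J}$ with probability at least $1-e_0-3n^{-2}$. When this happens the oracle has zero loss.

\emph{A Ridge fit for the remaining event.} Put $\tau=n^3kN$. Append $\lceil n^{10}\tau S\rceil$ copies of $n^{-5}\mathbf e_i$ for each of the first $\nu$ coordinates of $\R^n$. Also append $n^{13}\tau$ copies of $n^{-5}(0,h)/\|h\|$. The total number of columns is at most $n^C$.

Suppose that $\|y\|\le n^2$. Any minimizer of $Q_{\rho_J}$ has residual norm at most $n^2$ and entries at most $5GD\le n$ in absolute value. Setting a nonzero appended coefficient to zero would save $\lambda$ and raise $\cL$ by at most $2n^{-2}$. So no minimizer uses the new columns, and the previous step remains valid.

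Let $P_1$ project onto the first $\nu$ coordinates, and $P_2$ onto the span of $(0,h)$. In operator norm, $XX^T/\tau$ is within $2n^{-3}$ of $SP_1+n^3P_2$. The penalty $\tau b^2/2$ has fit $\{I-(I+XX^T/\tau)^{-1}\}y$. By the resolvent identity, this is within $3/n$ of
\[
\frac S{1+S}P_1y+P_2y,
\]
whose loss is $U+\|P_2(y-\mu_\omega)\|^2$. The last term has mean one. The Ridge coefficients have squared norm at most $\|y\|^2/\tau\le n$, so the fit belongs to $\cF(y)$.

The event $\|y\|>n^2$ has exponentially small probability, and on it the zero fit has loss at most $n^3$. Altogether, the average loss of the oracle is at most $\bar Ue_0+\E|U-\bar U|+C$. Lemma-3 now bounds the average regret from below, and hence also the supremum. \hfill$\square$

\subsection{Results}

Table 1 collects Propositions 2--4 for linear models. It shows the least regret attainable in the worst case over means with $\|\mu\|\le R\sqrt n$ and designs satisfying (L) with $p\le n^C$, where $C$ is a large constant. Logarithmic factors are omitted.

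\begin{center}\small
\begin{tabular}{|l||c|c|}
\hline
\multicolumn{3}{|c|}{Table 1. Worst-case regret of tuning}\\ \hline
Regime & Convex penalties & All penalties\\ \hline\hline
$R$ a large constant, $m=0$ & at most $n^{-1/3}$ & between $n^{-1/6}$ and $n^{-1/18}$\\ \hline
$R=n^a$, $0<a<1/4$, $m=0$ & vanishes & vanishes\\ \hline
$R=n^a$, $1/4<a<1$, $m=0$ & vanishes & at least $c$\\ \hline
$R=n^a$, $1/4<a<1$, & vanishes & vanishes if $b>(1+2a)/3$\\
$m=n^b$, $0\le b\le1$ & & at least $c$ if $b<(1+2a)/3$\\ \hline
\end{tabular}
\end{center}

Here ``vanishes'' means bounded above by $o(1)$. The last row shows that the count of $(nR^2)^{1/3}$ effective tuning parameters cannot be improved by any power of $n$ in that range. The first row shows that the two classes already differ for bounded coefficients.

\section*{Conclusions and brief discussion}

We studied the proposal of John, Vettam and Wu (2022) to tune over all penalty functions, taking every nonnegative separable penalty that vanishes at origin as a competitor. In Gaussian linear regression with normalized columns, polynomial $p$, and signal and coefficients of size at most $R\le n/\log n$, the worst-case boundary is $(nR^2)^{1/3}\approx m+\sqrt n$, up to logarithms. Below it, validation does asymptotically as well in sample as the best penalty chosen with knowledge of the truth. Above it, there are designs on which no method does. Their suggestion to treat convex penalties separately is also supported, since that class has a smaller regret and a much larger range of consistency.

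Several questions remain. For bounded $R$ we have not determined the exact exponent, which lies between $1/18$ and $1/6$. The lower bound uses a specially built design and nonmonotone penalties with infinite values, so narrower nonconvex classes may have a higher threshold. For neural networks we proved only the upper bound, and only for global minimizers. Unknown variance, classification losses, prediction at new design points and efficient computation are not covered here.

\section*{References}

Balcan, M.-F., Khodak, M., Sharma, D., Talwalkar, A. (2022). Provably tuning the ElasticNet across instances. Advances in Neural Information Processing Systems, 35.

Baraud, Y., Giraud, C., Huet, S. (2014). Estimator selection in the Gaussian setting. Ann. Inst. H. Poincar\'e Probab. Statist., 50: 1092--1119.

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. Ann. Statist., 46: 30--59.

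Bellec, P.C., Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist., 49: 1864--1903.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. Ann. Statist., 24: 2350--2383.

Bronshtein, E.M. (1976). $\varepsilon$-entropy of convex sets and functions. Siberian Math. J., 17: 393--398.

Celentano, M. (2021). Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. Information and Inference, 10: 1105--1165.

Celentano, M., Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist., 50: 170--196.

Chatterjee, S. (2014). Superconcentration and Related Topics. Springer.

Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1: 290--330.

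Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc., 96: 1348--1360.

Guo, D., Shamai, S., Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory, 51: 1261--1282.

Jiang, W., Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. Ann. Statist., 37: 1647--1684.

John, M., Vettam, S., Wu, Y. (2022). A novel nonconvex, smooth-at-origin penalty for statistical learning. arXiv:2204.03123.

Joseph, A., Barron, A.R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inform. Theory, 58: 2541--2557.

Kneip, A. (1994). Ordered linear smoothers. Ann. Statist., 22: 835--866.

Le, T.Q., Nguyen, A.T., Nguyen, V.A. (2026). Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406.

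Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist., 14: 1101--1112.

Merhav, N., Guo, D., Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. IEEE Trans. Inform. Theory, 56: 1400--1416.

Oliveira, N.L., Lei, J., Tibshirani, R.J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Expos\'e V.

Polyanskiy, Y., Poor, H.V., Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. IEEE Trans. Inform. Theory, 56: 2307--2359.

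Tian, X. (2020). Prediction error after model search. Ann. Statist., 48: 763--784.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. B, 58: 267--288.

Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., Krzakala, F. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. Ann. Statist., 38: 894--942.

\end{document}
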